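# Shrinking bias and branching in low rank recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nuclear norm, tuned to give rank $K$, yields a low rank approximation that depends continuously on the data, but its squared residual can be $K+1$ times the optimal one. The best rank $K$ solution has no such loss, but it is discontinuous. We ask how much of the loss can be removed by an estimator with a bounded number of continuous branches. For sparse vectors essentially all of it can. For large matrices almost none can, and we find the exact optimal factor. It is the largest prime power not exceeding $K+1$ for complex matrices, and the largest number $2p^\alpha\le K+1$, with $p$ prime, for real matrices. We also find the exact factor when the output may have higher rank, and give corresponding bounds for general measurement operators.

## 1 Introduction

Let $\mathbb M=\mathbb M_{n_1,n_2}$ be the real or complex $n_1\times n_2$ matrices with the Frobenius norm, let $n=\min(n_1,n_2)$, and let $R_K$ be the matrices of rank at most $K$. We wish to estimate $X_0\in R_K$ from $b=\mathcal AX_0+\epsilon$, where $\mathcal A:\mathbb M\to\mathbb R^m$ is linear. Carlsson, Gerosa and Olsson [6] compare two estimators. One minimizes
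$$\lambda\|X\|_*+\|\mathcal AX-b\|^2\tag{1}$$
with the smallest $\lambda$ that gives the desired rank. The other is the best rank $K$ solution $X_B$, a minimizer of $\|\mathcal AX-b\|$ over $R_K$. Suppose that $\|\mathcal AX\|^2\ge(1-\delta_{2K}^-)\|X\|^2$ on $R_{2K}$, with $\delta^-_{2K}<1$. Then the triangle inequality gives
$$\|X_B-X_0\|\le 2\|\epsilon\|\Big/\sqrt{1-\delta_{2K}^-}.\tag{2}$$

The constant in (2) has no explicit dependence on $K$, but $X_B$ jumps as $b$ varies. In this paper we ask whether a bounded number of case distinctions is enough to get such accuracy.

### 1.1 Shrinking bias

Take $\mathcal A=I$, and let the output have rank at most $L$, where $1\le K\le L$. We use the conventions $\sigma_0=\infty$ and $\sigma_i=0$ for $i>n$, and write
$$d_K(M)^2=\sum_{i>K}\sigma_i(M)^2$$
for the squared distance to $R_K$. The *fit factor* $C(\Phi)$ of a map $\Phi:\mathbb M\to R_L$ is the least $C$ such that
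$$\|M-\Phi(M)\|^2\le C\,d_K(M)^2\qquad\text{for all }M.$$

Tuning (1) to rank $L$ amounts to soft thresholding the singular values at $\sigma_{L+1}(M)$. This defines a continuous retraction $S$ onto $R_L$, which satisfies
$$\|M-S(M)\|^2=\sum_i\min(\sigma_i,\sigma_{L+1})^2\le K\sigma_{L+1}^2+d_K(M)^2.\tag{3}$$
We have $d_K(M)^2\ge(L+1-K)\sigma_{L+1}^2$, and $S$ sends projections of rank $L+1$ to zero. Hence, for $n>L$,
$$C(S)=\frac{L+1}{L+1-K}.\tag{4}$$
This factor is familiar from the Frequent Directions algorithm [11]. For $L=K$ it equals $K+1$, since all the retained singular values are shrunk in order to remove a single one.

### 1.2 Estimators with several branches

We say that a map has *$q$ branches* if its domain is a union of $q$ sets such that the restriction to each is continuous. Nothing is assumed about the sets.

For example, an algorithm consisting of continuous operations and at most $c$ binary tests has $2^c$ branches. Running a fixed number of gradient steps on a factorization $X=UV^*$ from $q$ fixed starting points, and selecting one result by any rule, gives $q$ branches. Counting branches as a measure of complexity goes back to Smale [17].

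Hard thresholding only needs to branch at ties. For vectors a tie can be broken by preferring small indices. For matrices one must instead choose a subspace of a singular subspace. Consider the rank 2 projections on $\mathbb R^3$. A continuous choice of best rank 1 approximations would pick a line in every plane, giving a tangent line field on the sphere, which is impossible. The question is whether such obstructions can be overcome with a number of branches that does not depend on the matrix size.

### 1.3 Key contributions

We call a positive integer *rigid* if it equals 1 or has the form

* $p^\alpha$, when the matrices are complex,
* $2p^\alpha$, when the matrices are real,

where $p$ is prime and $\alpha\ge0$. Let $r_-$ be the largest rigid number $\le L+1$, let $r_+$ be the smallest rigid number $\ge L+1$, and set
$$\kappa=\max\left\{\frac{r_-}{L+1-K},\ \frac{r_+}{r_+-K}\right\}.\tag{5}$$

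**Theorem 1.1.**

1. *For every $q$ there is an $n_0=n_0(q,L)$ such that, if $n\ge n_0$, every $\Phi:\mathbb M\to R_L$ with $q$ branches satisfies $C(\Phi)\ge\kappa$.*
2. *There is a $q_0=q_0(L)$ such that, for all $n_1,n_2$, some $\Phi:\mathbb M\to R_L$ with $q_0$ branches satisfies $C(\Phi)\le\kappa$.*

For $L=K$ we have $\kappa=r_-$. This is clear if $K+1$ is rigid. Otherwise the second term in (5) is at most $(K+2)/2$, and $r_-\ge(K+2)/2$ because powers of two are rigid. The first values are as follows.

| $K=L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| nuclear norm | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
| optimal, complex | 2 | 3 | 4 | 5 | 5 | 7 | 8 | 9 | 9 | 11 | 11 | 13 |
| optimal, real | 2 | 2 | 4 | 4 | 6 | 6 | 8 | 8 | 10 | 10 | 10 | 10 |

Thus the tuned nuclear norm is worst-case optimal among estimators with boundedly many branches precisely when $L+1$ is rigid. By the prime number theorem, for $L=K$ it is always optimal up to a factor $1+o(1)$ as $K\to\infty$.

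For sparse vectors, with the fit factor defined in the same way, the answer is very different.

**Theorem 1.2.** *For every $q>K$ and every $n$ there is a map from $\mathbb R^n$ (or $\mathbb C^n$) to the $K$-sparse vectors which has $q$ branches and fit factor at most $q/(q-K)$.*

So $2K$ branches give the factor 2 for vectors of any length, whereas no fixed number of branches gives less than $(K+2)/2$ for all matrices when $L=K$. Many results on sparse recovery lift to matrices, see [16] and Section 4 of [6]. Theorem 1.2 does not.

The same number $\kappa$ governs recovery from noisy measurements.

**Theorem 1.3.** *Write $b=\mathcal AX_0+\epsilon$.*

1. *Let $n\ge n_0(q,L)$, and suppose that $\|\mathcal AX\|\le\beta\|X\|$ on $R_{2L}$, where $\beta>0$. For every $\Phi:\mathbb R^m\to R_L$ with $q$ branches there are $X_0$ of rank $K$ and $\epsilon$ such that $\Phi(b)\ne X_0$ and*
$$\|\Phi(b)-X_0\|\ge\sqrt\kappa\,\|\epsilon\|/\beta.$$
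2. *If $\delta_{2K}^-<1$, there is a $\Phi:\mathbb R^m\to R_L$ with $q_0$ branches such that, for all $X_0\in R_K$ and all $\epsilon$,*
$$\|\Phi(b)-X_0\|\le(1+\sqrt\kappa)\,\|\epsilon\|\Big/\sqrt{1-\delta_{2K}^-}.$$

Under the normalization $\|\mathcal A\|<1$ of [6] we may take $\beta=1$. For rank $K$ estimators with boundedly many branches, the constant in (2) must then be at least of order $\sqrt K$, however $\mathcal A$ is designed.

To our knowledge, these constants have not been studied for estimators with several branches. Continuous near-best approximation is a classical subject, surveyed in [1]. Liu and Barber [13] show that continuous thresholding operators of fixed sparsity can fail to give restricted optimality in iterative methods. Cohen, DeVore, Petrova and Wojtaszczyk [7] construct stable decoders by Lipschitz extension, without constraining the output to be sparse, and we use their device in Theorem 1.3.

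The closest work is in convex geometry. Dol'nikov and Karasev [9] prove that finitely many continuous fields of quadratic forms on the $2p^\alpha$-dimensional subspaces of a large $\mathbb R^n$ are simultaneously round on some subspace. Burago, Ivanov and Tabachnikov [4] give counterexamples in odd dimensions, using degree zero maps of Floyd and Hsiang–Hsiang. Our lower bound uses the Borsuk–Ulam theorem and the groups of [9], and our upper bound adapts the mechanism of [4]. We make no claim to these topological ideas. The contribution is that they determine the low rank problem exactly and separate it from the sparse one.

Sections 2 and 3 contain the topological tools, Section 4 treats vectors, and Section 5 proves Theorems 1.1 and 1.3. Section 6 gives an explicit lower bound for Lipschitz branches, and Section 7 considers algorithms with restarts.

## 2 A Borsuk–Ulam theorem for maps with branches

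A compact Lie group is *$p$-toral* if it has a torus as a normal subgroup, with a finite $p$-group as quotient. Representations are finite dimensional and orthogonal, and $V^G$ denotes the subspace of fixed vectors. The following is Lemma 1 of [9]. It goes back to work including [3], and rests on G. Carlsson's proof of the Segal conjecture [5].

**Theorem 2.1.** *Let $G$ be $p$-toral and let $V$ be a representation of $G$. There is a $d$ such that every continuous equivariant map from a $d$-connected free $G$-space to $V$ takes a value in $V^G$.*

We need a version with branches. Replacing arbitrary covers by open ones is a known step in the theory of sectional category [10], and here it can be done directly.

**Proposition 2.2.** *Given such $G$ and $V$, and $q\ge1$, there is a $d$ with the following property. Let $T$ be a compact $d$-connected manifold with a free $G$-action. Let $f:T\to V$ be equivariant, and continuous on each of $q$ invariant sets $T_1,\dots,T_q$ that cover $T$. Then $f$ takes a value in $V^G$.*

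*Proof.* Suppose that $f$ avoids $V^G$. By projecting onto $(V^G)^\perp$ and normalizing, we may assume that $V^G=0$ and $\|f\|=1$.

Fix $j$ and a metric on $T$. Each $t\in T_j$ is the center of an open ball of radius $\rho(t)\le1$ such that $\langle f(t),f(u)\rangle>0$ for all $u\in T_j$ in the ball. Countably many of these balls, with centers $t_i$, cover $T_j$. The function
$$h_j(u)=\sum_i2^{-i}\max\big(\rho(t_i)-\operatorname{dist}(u,t_i),0\big)f(t_i)$$
is continuous on $T$, and $\langle h_j(u),f(u)\rangle>0$ on $T_j$.

The average $\bar h_j(u)=\int_Gg^{-1}h_j(gu)\,dg$ is continuous and equivariant. For $u\in T_j$ we have
$$\langle\bar h_j(u),f(u)\rangle=\int_G\langle h_j(gu),f(gu)\rangle\,dg>0.$$
Hence $(\bar h_1,\dots,\bar h_q):T\to V^q$ has no zero. For large $d$ this contradicts Theorem 2.1. ∎

## 3 Splitting subspaces of non-rigid dimension

We identify the Grassmannian $\mathrm{Gr}(r,n)$ with the set of $n\times n$ orthogonal projections of rank $r$.

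**Proposition 3.1.** *For every $r$ there is a number $s(r)$, independent of $n$, such that $\mathrm{Gr}(r,n)$ can be partitioned into at most $s(r)$ sets with the following property. On each set we can write*
$$P=P_1+\dots+P_t,$$
*where the $P_i$ are mutually orthogonal projections that have fixed rigid ranks and depend continuously on $P$.*

Let $H_r$ be the real vector space of traceless self-adjoint $r\times r$ matrices, and let $\mathbb S$ be the unit sphere of $H_r^4$. The orthogonal (respectively unitary) group $O_r$ acts on $\mathbb S$ by conjugation. We first need a lemma. Constructions of this kind, based on coprime Euler characteristics of orbits, are classical; see [15], and [2] for the symmetric group.

**Lemma 3.2.** *If $r$ is not rigid, there is a continuous equivariant map $\gamma:\mathbb S\to\mathbb S$ that is homotopic to a constant.*

*Proof.* Let $\chi_k$ be the Euler characteristic of $\mathrm{Gr}(k,r)$, for $0<k<r$. In the complex case $\chi_k=\binom rk$. In the real case $\chi_1=1$ if $r$ is odd, and $\chi_{2j}=\binom{r/2}{j}$ if $r$ is even. For $s\ge2$ the numbers $\binom sj$, $0<j<s$, have greatest common divisor 1 unless $s$ is a prime power. Since $r$ is not rigid, there are therefore integers $c_k$ with $\sum_kc_k\chi_k=1$.

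Let $B_k\subset H_r$ consist of the normalizations of $P-\frac krI$ for $P\in\mathrm{Gr}(k,r)$. These sets are disjoint orbits, and $B_k$ is diffeomorphic to $\mathrm{Gr}(k,r)$. In the open hemisphere $\{y\in\mathbb R^4:\|y\|=1,\ y_1>0\}$, choose a set $Y_k$ of Euler characteristic $c_k$ that is a disjoint union of finitely many points and smooth closed surfaces. Put
$$Z=\bigcup_k\{(y_1B,\dots,y_4B):\ y\in Y_k,\ B\in B_k\}\subset\mathbb S.$$
Because $y_1>0$, both $y$ and $B$ can be recovered smoothly from the quadruple. Thus $Z$ is an invariant, finite disjoint union of closed submanifolds, and $\chi(Z)=\sum_kc_k\chi_k=1$.

Let $\pi$ be the nearest point map onto $Z$, defined on a tubular neighborhood in $\mathbb S$. Let $\theta:\mathbb S\to[0,1]$ be a continuous function of the distance to $Z$, equal to 1 near $Z$ and supported in that neighborhood. Define $\gamma(w)$ as the normalization of
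$$\theta(w)\pi(w)-(1-\theta(w))w.$$
This vector could only vanish if $\theta(w)=1/2$ and $w=\pi(w)$, which is impossible. Hence $\gamma$ is continuous and equivariant. Moreover $\gamma(w)=w$ forces $w=\pi(w)$, so the fixed point set of $\gamma$ is $Z$.

Near $Z$ the map $\gamma$ is the retraction $\pi$. By the commutativity property of the fixed point index, its index equals that of the identity on $Z$, namely $\chi(Z)$. The Lefschetz–Hopf theorem (see [8, Ch. VII] for both facts) gives
$$1+(-1)^{\dim\mathbb S}\deg\gamma=\chi(Z)=1.$$
So $\deg\gamma=0$, and $\gamma$ is homotopic to a constant by Hopf's theorem. ∎

*Proof of Proposition 3.1.* We use induction on $r$. If $r$ is rigid there is nothing to prove.

Otherwise, consider the bundle over $\mathrm{Gr}(r,n)$ whose fiber over $P$ consists of the unit quadruples of traceless self-adjoint operators on the range of $P$. An orthonormal basis of the range identifies the fiber with $\mathbb S$. By equivariance, $\gamma$ acts on the fiber in a way that does not depend on the basis.

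Triangulate $\mathrm{Gr}(r,n)$ and choose any section over the vertices. Suppose that $\xi$ is a continuous section over the $j$-skeleton. Over each $(j+1)$-simplex we can choose bases continuously. On the boundary of the simplex, $\gamma\circ\xi$ is then a map into $\mathbb S$ that is homotopic to a constant, so it extends over the simplex. This gives a section over the $(j+1)$-skeleton. After finitely many steps we have a global continuous section $(\xi_1,\dots,\xi_4)$.

For each $P$, some $\xi_i(P)$ is non-zero and traceless, so its $k$-th and $(k+1)$-th largest eigenvalues differ for some $k<r$. Partition $\mathrm{Gr}(r,n)$ into $4(r-1)$ sets according to the first such pair $(i,k)$. On each set, the spectral projection $P'$ for the $k$ largest eigenvalues of $\xi_i(P)$ is continuous. It remains to apply the induction hypothesis to $P'$ and $P-P'$ and refine the partition accordingly. ∎

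## 4 Vector case

*Proof of Theorem 1.2.* We may assume $n>K$. Let $\tilde x_1\ge\tilde x_2\ge\dots$ be the moduli of the entries of $x$, and set $D_1=\{\tilde x_K>\tilde x_{K+1}\}$. For $2\le j<q$, let $D_j$ be the set where $\tilde x_K=\tilde x_{K+1}>0$ and exactly $j$ entries have this modulus. Let $D_q$ be the remainder.

On $D_1,\dots,D_{q-1}$ we keep the $K$ largest entries, preferring small indices in a tie. This is a best approximation, and it is clearly continuous on $D_1$. Let $x,y\in D_j$, where $2\le j<q$ and $y$ is close to $x$. The tied indices of $y$ are among those of $x$, and both sets have $j$ elements, so they coincide. The selected support is therefore locally constant on $D_j$, which gives continuity.

On $D_q$ we soft threshold at $\tau=\tilde x_{K+1}$. Either $\tau=0$ or at least $q$ entries have modulus $\tau$, so $d_K(x)^2\ge(q-K)\tau^2$. The squared residual is
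$$K\tau^2+d_K(x)^2\le\frac{q}{q-K}\,d_K(x)^2.\qquad∎$$

## 5 Matrix case, continuous branches

### 5.1 On the optimal fit factor

For lower bounds we may assume $n_1=n_2=n$, by padding the input with zeros and compressing the output to the corresponding block.

If $\kappa$ equals the first term in (5), set $r=r_-$ and $a=L+1-r_-$. Otherwise set $r=r_+$ and $a=0$. In both cases $r\ge2$ is rigid and $a+r>L$. With $h=K-a$ we have
$$\kappa=\frac r{r-h},\qquad 1\le h<r,\tag{6}$$
where $h\ge1$ follows from $\kappa>1$.

Let $T$ be the Stiefel manifold of $(n-a)\times r$ matrices with orthonormal columns. For $U\in T$ put
$$M_U=rI_a\oplus UU^*,\qquad\tilde U=I_a\oplus U.$$
The next proposition says that, for some $U$, the estimator loses either one of the large components or all $r$ tied ones.

**Proposition 5.1.** *Let $\Phi:\mathbb M\to R_L$ have $q$ branches. If $n\ge n_0(q,L)$, there is a $U\in T$ such that*
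$$\tilde U^*\Phi(M_U)\tilde U=Y_1\oplus Y_2,$$
*where either the $a\times a$ block $Y_1$ has a non-trivial kernel, or $Y_2=0$.*

*Proof.* Let $G$ be the group generated by the diagonal unitary matrices and the cyclic shift on $\mathbb C^{p^\alpha}$. It is $p$-toral and contains $-I$. In the complex case it acts on $\mathbb C^r$, and in the real case it acts on $\mathbb R^r=\mathbb C^{p^\alpha}$.

The action is irreducible in both cases. Indeed, by changing the sign of one coordinate and subtracting, we see that a non-zero invariant subspace contains a non-zero vector on a complex coordinate axis. The orbit of that vector spans the whole space.

The group acts freely on $T$ by $g\cdot U=Ug^*$, and $T$ is $(n-a-r-1)$-connected. The matrix $M_U$ is invariant, so $f(U)=\tilde U^*\Phi(M_U)\tilde U$ satisfies
$$f(Ug^*)=(I_a\oplus g)\,f(U)\,(I_a\oplus g)^*,$$
and $f$ is continuous on $q$ invariant sets that cover $T$. By Proposition 2.2, for large $n$ there is a $U$ such that $f(U)$ commutes with every $I_a\oplus g$.

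Taking $g=-I$ shows that $f(U)=Y_1\oplus Y_2$. The kernel of $Y_2$ is invariant, so $Y_2$ is zero or invertible. Finally $f(U)$ is singular, since its rank is at most $L<a+r$. ∎

*Proof of Theorem 1.1.* For the first part, take $U$ as in Proposition 5.1. Then
$$\|M_U-\Phi(M_U)\|^2\ge\|rI_a-Y_1\|^2+\|I_r-Y_2\|^2\ge r.$$
Since $d_K(M_U)^2=r-h$, we get $C(\Phi)\ge\kappa$ from (6).

For the second part, we divide $\mathbb M$ into three types of sets.

*No tie.* On $\{\sigma_L>\sigma_{L+1}\}$ we truncate the SVD at rank $L$. This is continuous, and the residual is at most $d_K(M)$.

*Long ties.* On $\{\sigma_L=\sigma_{r_+}\}$ we use $S$. Here $d_K(M)^2\ge(r_+-K)\sigma_{L+1}^2$, so (3) gives the factor $r_+/(r_+-K)\le\kappa$.

*Short ties.* Every remaining matrix lies in exactly one of the sets
$$D_{i,j}=\{\sigma_i>\sigma_{i+1}=\dots=\sigma_j>\sigma_{j+1}\},\qquad 0\le i<L<j<r_+.$$
Let $P_0$ be the projection onto the first $i$ right singular vectors, and let $P$ be the projection onto the next $j-i$. Both are continuous on $D_{i,j}$. By Proposition 3.1, $D_{i,j}$ splits into at most $s(j-i)$ sets on which $P=P_1+\dots+P_t$ continuously. The ranks of $P_1,\dots,P_t$ are rigid and less than $r_+$, hence at most $r_-$.

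Let $k\ge0$ be maximal such that $P_0+\dots+P_k$ has rank $\ell\le L$, and set
$$\Phi(M)=M(P_0+\dots+P_k).$$
Since $j>L$ we have $k<t$, so maximality gives $\ell\ge L+1-r_-$. The squared residual is $d_\ell(M)^2$. If $\ell\ge K$, this is at most $d_K(M)^2$. If $\ell<K$, it equals
$$d_K(M)^2+(K-\ell)\sigma_{L+1}^2\le\frac{L+1-\ell}{L+1-K}\,d_K(M)^2\le\kappa\,d_K(M)^2.$$

The total number of sets depends only on $L$. ∎

### 5.2 Noisy data

*Proof of Theorem 1.3.* For the first part, apply Proposition 5.1 to $M\mapsto\Phi(\mathcal AM)$, which has $q$ branches. Let $U_h$ consist of the first $h$ columns of the resulting $U$, and set
$$X_0=rI_a\oplus\frac rhU_hU_h^*,\qquad\epsilon=\mathcal A(M_U-X_0).$$
Then $X_0$ has rank $K$ and $b=\mathcal AM_U$.

The difference $M_U-X_0$ has rank $r$, and $r\le r_+\le2L$ because $(L,2L]$ contains a power of two. Therefore
$$\frac{\|\epsilon\|^2}{\beta^2}\le h\Big(\frac rh-1\Big)^2+(r-h)=\frac{r(r-h)}h.$$
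If $Y_1$ has a non-trivial kernel, then $\|\Phi(b)-X_0\|^2\ge r^2$. If $Y_2=0$, then $\|\Phi(b)-X_0\|^2\ge r^2/h$. In both cases the claim follows from (6).

For the second part, $\mathcal A$ is injective on $R_K$, and its inverse has Lipschitz constant $(1-\delta_{2K}^-)^{-1/2}$. By Kirszbraun's theorem, the inverse extends to a map $E:\mathbb R^m\to\mathbb M$ with the same constant. Let $\Psi$ be the map from the second part of Theorem 1.1. Then $\Phi=\Psi\circ E$ has $q_0$ branches, and
$$\|\Phi(b)-X_0\|\le\sqrt\kappa\,d_K(E(b))+\|E(b)-X_0\|\le(1+\sqrt\kappa)\,\|E(b)-E(\mathcal AX_0)\|.$$
The Lipschitz bound for $E$ completes the proof. ∎

For sparse vectors, the same argument and Theorem 1.2 give the constant $(1+\sqrt2)/\sqrt{1-\delta^-_{2K}}$ with $2K$ branches. The difference between vectors and matrices therefore persists for underdetermined problems.

## 6 Matrix case, Lipschitz branches

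Theorem 2.1 gives no explicit value of $n_0$. For Lipschitz branches we can replace it by concentration of measure, in the spirit of Gromov and Milman [12]. The prime powers then disappear, and almost every projection of rank $L+1$ is a bad input, in the following quantitative sense.

**Theorem 6.1.** *Let $N=L+1<n$ and $0<\eta<1/2$. Suppose that $\Phi:\mathbb M_{n,n}\to R_L$ is $\Lambda$-Lipschitz on each of $q$ sets that cover $\mathbb M_{n,n}$. Then a uniformly random $P\in\mathrm{Gr}(N,n)$ satisfies*
$$\|P-\Phi(P)\|^2\ge(1-2\eta)^2\,\frac{L+1}{L+1-K}\,d_K(P)^2,$$
*except with probability at most*
$$4qN^2\exp\left(-\frac{(n-2)\eta^2}{192N^2(\Lambda+1+\sqrt N)^2}\right).$$

*Proof.* Extend $M-\Phi(M)$ from the $j$-th set by Kirszbraun's theorem, and project the values onto the ball of radius $\sqrt N$. Call the resulting $(\Lambda+1)$-Lipschitz map $E_j$.

Write $P=UU^*$, where $U$ consists of the first $N$ columns of a Haar distributed element of $SO(n)$ or $U(n)$. The map $F_j(U)=U^*E_j(UU^*)U$ has Lipschitz constant at most $\Lambda'=2(\Lambda+1+\sqrt N)$. For $O\in O_N$ we have $F_j(UO)=O^*F_j(U)O$, and $UO$ has the same law as $U$. Hence $\mathbb EF_j=c_jI$ for some scalar $c_j$.

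On these groups, a real function that is $\Lambda'$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24\Lambda'^2))$ [14, Theorem 5.17]. Apply this with $t=\eta/(\sqrt2N)$ to the real and imaginary parts of all entries of $\pm F_j$. Outside an event of the stated probability, we get $\|F_j(U)-c_jI\|\le\eta$ for every $j$.

Consider such a $U$, and let $P$ lie in the $j$-th set. Since $d_K(P)^2=N-K$, we must show that $\|P-\Phi(P)\|\ge(1-2\eta)\sqrt N$. We may assume that this norm is at most $\sqrt N$, so that $E_j(P)=P-\Phi(P)$. Then $I-F_j(U)=U^*\Phi(P)U$ is singular, which gives $|1-c_j|\le\eta$. Thus
$$\|P-\Phi(P)\|\ge\|F_j(U)\|\ge(1-\eta)\sqrt N-\eta\ge(1-2\eta)\sqrt N.\qquad∎$$

For fixed $K$ and $L$, any fixed improvement on (4) therefore requires $(1+\Lambda)^2\log(2q)$ to grow at least linearly in $n$. This applies in particular to the optimal estimators of Theorem 1.1 when $L+1$ is not rigid.

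## 7 Restarts and best-of-$q$ estimators

The estimators in Sections 4 and 5 test for exact ties. Such tests can be replaced by computing $q$ everywhere continuous candidates and keeping the one with the best data fit.

**Proposition 7.1.** *Let $\Phi:\mathbb M\to R_L$ have $q$ branches, and let $c>\sqrt{C(\Phi)}$. Then there are continuous maps $\Phi_1,\dots,\Phi_q:\mathbb M\to R_L$ such that*
$$\min_j\|M-\Phi_j(M)\|\le c\,d_K(M)\qquad\text{for all }M.$$
*The same holds for sparse vectors.*

*Proof.* Let $\Omega=\mathbb M\setminus R_K$, and cover $\Omega$ by subsets $D_1,\dots,D_q$ on which $\Phi$ is continuous. Fix $\eta>0$. Each $X\in D_j$ has an open neighborhood in $\Omega$ in which $\|\Phi(M)-\Phi(X)\|\le\eta\,d_K(M)$ for all $M\in D_j$. Combining the constants $\Phi(X)$ by a partition of unity gives a continuous map $\Psi_j$ on an open neighborhood of $D_j$ in $\Omega$, with $\|\Psi_j-\Phi\|\le\eta\,d_K$ on $D_j$.

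By (3) with $K$ replaced by $L$, we have $\|S(Y)-Y\|\le\sqrt{L+1}\,d_L(Y)$. So for small $\eta$, the open set
$$W_j=\{M:\ \|S(\Psi_j(M))-M\|<c\,d_K(M)\}$$
contains $D_j$. Choose continuous functions $\theta_j:\Omega\to[0,1]$, supported in $W_j$, with $\max_j\theta_j=1$. Set
$$\Phi_j(M)=S\Big(M+\theta_j(M)\big(S(\Psi_j(M))-M\big)\Big),$$
where the correction term is taken to be zero outside $W_j$. That term is continuous on $\Omega$ and bounded by $c\,d_K$, so it is continuous on $\mathbb M$. Finally, $\Phi_j=S\circ\Psi_j$ where $\theta_j=1$, and $\Phi_j$ is the identity on $R_K$. The proof for vectors is identical. ∎

Hence, for $q\ge q_0$ and $n\ge n_0$, the infimum of the fit factor over best-of-$q$ estimators is also $\kappa$. For these estimators the residual is continuous, so the loss is not confined to exact ties: every factor below $\kappa$ is exceeded on an open set of data.

All the lower bounds above concern data near a tie. They do not conflict with the guarantees of [6], which assume that $\sigma_K(X_0)$ is large compared with the noise. For randomized restarts they apply to each realization, but the bad data may depend on the realization. We have not determined the growth of $n_0$ with $q$, nor the least possible $q_0$ when $L+1$ is not rigid.
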